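# QUASI-ESTIMATION WITHOUT NORMALITY: THE MINIMAX GAIN IN TWO-STAGE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-estimator offers $m$ alternative estimates of the regression parameters and is judged by the quadratic risk of the best one. Gordinsky computed its gain over least squares for two alternatives and normal errors, and tested other error laws by simulation. For every $m$ and every design we construct an unbiased quasi-estimator that attains the optimal normal-theory risk, up to a remainder proportional to the largest leverage, simultaneously for all independent symmetric errors with a common unknown variance. The bound holds in finite samples and requires no density and no moment beyond the second. Its constant depends only on $m$, and the order of the remainder is exact. We also determine what happens under weaker assumptions. Without symmetry, even arbitrarily many alternatives leave a fraction $\exp(-1)$ of the largest least squares variance, and this constant is sharp. Without independence, no gain can be guaranteed.

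## 1 Introduction

We study the linear model
$$Y=X\beta+\varepsilon,\qquad E\varepsilon=0,\qquad \operatorname{cov}(\varepsilon)=\sigma^2I_n. \tag{1}$$
Here $X$ is a fixed $n\times k$ matrix of rank $k$ with rows $X_i^T$, and $\nu=n-k\ge1$. Both $\beta\in\mathbb R^k$ and $\sigma>0$ are unknown. Put $\Lambda=(X^TX)^{-1}$, let $\lambda_1$ be its largest eigenvalue, and let $z_1$ be a corresponding unit eigenvector. Put $H=X\Lambda X^T$, and let $h=\max_iH_{ii}$ be the largest leverage. For a balanced design, $h=k/n$.

The least squares (OLS) estimator, its error and its residuals are
$$b=\Lambda X^TY,\qquad \delta=b-\beta,\qquad e=(I-H)\varepsilon. \tag{2}$$
Its risk is $L^2=\sigma^2\operatorname{tr}\Lambda$.

In the two-stage method of Gordinsky [1], one first computes alternatives $b_1,\dots,b_m$ from the data and then chooses among them using outside information. As in [1], we evaluate the correctly chosen alternative $\tilde b$, the one nearest to $\beta$. Its risk is
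$$\tilde L^2=E\min_j|b_j-\beta|^2. \tag{3}$$
The main result of [1] (Propositions 2 and 3 and formula (19) there) concerns the pair
$$b\pm F(\nu)\sqrt{\lambda_1/\nu}\,|e|\,z_1,\qquad F(s)=\frac{2}{\sqrt{\pi s}}\frac{\Gamma((s+1)/2)}{\Gamma(s/2)}. \tag{4}$$
For normal errors its risk is
$$\tilde L^2=\sigma^2\big(\operatorname{tr}\Lambda-F(\nu)^2\lambda_1\big),\qquad F(\nu)^2=2/\pi-O(1/\nu). \tag{5}$$
For other errors, [1] gives an unquantified gain with a coefficient that depends on the error law. It also reports simulations suggesting that (5) is robust under symmetric errors.

Criterion (3) has recently been studied under the name *list estimation*. Zlatanov, Gohari, Shahrivari and Rudakov [2] identify the Bayes rule with optimal quantization of the posterior. Merhav [3] gives general lower bounds, a local asymptotic minimax theorem for regular scalar families, and the minimax risk for a normal mean with known variance. In our setting the last of these corresponds to $\sigma^2D_m$, where
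$$D_m=\min_{\xi_1,\dots,\xi_m}E\min_j|G-\xi_j|^2,\qquad G\sim N(0,\Lambda). \tag{6}$$
For $m=2$ the optimal points are $\pm\sqrt{2\lambda_1/\pi}\,z_1$, and $D_2=\operatorname{tr}\Lambda-2\lambda_1/\pi$ (cf. [4]). All of these results assume a specified likelihood.

When the error law is unknown, the pair (4) can be worse than OLS. Let $X$ be a column of $N$ ones and $n-N$ zeros. Let the errors be independent, equal to $\pm p^{-1/2}$ with probability $p/2$ each and to zero otherwise. As $p\to0$, only samples with one nonzero error contribute to $E|\delta||e|$, which tends to $\sqrt{1-1/N}$. Hence
$$\tilde L^2/L^2\to1+F(\nu)^2-2F(\nu)\sqrt{(N-1)/\nu}.$$
For $1\ll N\ll n$ this is close to $1+2/\pi$, although $h=1/N$ is small.

Our main result is that a different quasi-estimator retains the normal-theory gain. For **all independent symmetric errors** satisfying (1), identically distributed or not, it has
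$$\tilde L^2\le\sigma^2(D_m+C_mh\lambda_1), \tag{7}$$
where $C_m$ depends only on $m$. For two alternatives it is given by the closed formula (12) below, and
$$\frac{\tilde L^2}{L^2}\le1-\Big(\frac2\pi-C_2h\Big)\frac{\lambda_1}{\operatorname{tr}\Lambda}. \tag{8}$$

To describe the sharpness of (7), let $R_m(\mathcal P)=\inf\sup\tilde L^2/\sigma^2$. The infimum is over all rules with $m$ alternatives, including randomized ones. The supremum is over $\beta$, $\sigma$ and all laws of $\varepsilon/\sigma$ in the class $\mathcal P$. We prove the following.

| Errors satisfying (1) | Minimax risk |
|---|---|
| $\mathcal N$: normal | $R_2=\operatorname{tr}\Lambda-F(\nu)^2\lambda_1$ |
| $\mathcal S$: independent and symmetric | $D_m\le R_m\le D_m+C_mh\lambda_1$, and the order $h$ is exact |
| $\mathcal I$: independent, with $h$ small | $R_2\le\operatorname{tr}\Lambda-c\lambda_1$, and $\lim_{m\to\infty}R_m=(\exp(-1)+O(h))\lambda_1$ |
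| $\mathcal U$: all | $R_m=\operatorname{tr}\Lambda$ for every $m$ |

Several ingredients are borrowed. Our weights have the form introduced by Lee and Valiant [5] for sub-Gaussian estimation of a mean. Our scale matrix is a weighted version of the sandwich covariance estimator (cf. [6]). Conditioning on the magnitudes of symmetric errors is a classical device (cf. [7]). After this conditioning, the OLS error is a sum with random signs, which may be far from normal. The main step is to show that the variance removed by the weights exceeds the cost of this non-normality.

## 2 The corrected quasi-estimator and its properties

Fix $m\ge2$. The letters $c,C$ denote positive constants depending only on $m$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

Fix a minimizer $\xi_1,\dots,\xi_m$ in (6), and let $J$ be the index of the point nearest to $G$. It is known that a minimizer exists, that its points are distinct, that $p_j=P(J=j)>0$, and that $\xi_j=E(G\mid J=j)$ (cf. [8, Section 4]). Thus $\sum p_j\xi_j=0$, and the span $\mathcal E$ of the points has dimension $d\le m-1$.

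Let $\Pi$ be the orthogonal projection onto $\mathcal E$. Working in $\mathcal E$, put
$$\Sigma=\Pi\Lambda\Pi,\qquad Z=\Sigma^{-1/2}\Pi G,\qquad \zeta_j=\Sigma^{-1/2}\xi_j,\qquad K=E(Z-\zeta_J)(Z-\zeta_J)^T.$$
Then
$$D_m=\operatorname{tr}\Lambda-\operatorname{tr}\Sigma+\operatorname{tr}(\Sigma K). \tag{9}$$

Let $\tau\ge1$ be a constant, to be chosen depending only on $m$. For $x=(x_1,\dots,x_n)\in\mathcal E^n$, regarded as an $n\times d$ matrix, define
$$V=\sum|x_i|^2,\quad w_i=\min\Big(1,\frac{\tau|x_i|^2}{V}\Big),\quad T(x)=\sum w_ix_i,\quad B(x)=\sum(1-w_i)^2x_ix_i^T. \tag{10}$$
All such quantities are set to zero at $x=0$.

Put $a_i=\Pi\Lambda X_i$ and $\hat x_i=a_ie_i$. Our alternatives are
$$b_j=b-T(\hat x)-s\,B(\hat x)^{1/2}\zeta_j,\qquad j=1,\dots,m, \tag{11}$$
where $s=\pm1$ is an independent fair sign, needed only for unbiasedness.

For $m=2$ we shall see that $\tau=1$ suffices. With the scalars $\hat x_i=\lambda_1(Xz_1)_ie_i$ and $\hat V=\sum\hat x_i^2$, the alternatives are then
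$$b-\Bigg[\frac{\sum\hat x_i^3}{\hat V}\pm\sqrt{\frac2\pi\sum\hat x_i^2\Big(1-\frac{\hat x_i^2}{\hat V}\Big)^2}\,\Bigg]z_1. \tag{12}$$

We first show that the optimal points avoid directions of small variance. This is why multicollinearity does not affect the constant in (7).

**PROPOSITION 1.** *There is $\kappa=\kappa(m)>0$ such that, for every design,*
$$\kappa\lambda_1I\preceq\Sigma\preceq\lambda_1I,\qquad|\zeta_j|\le1/\kappa,\qquad K\succeq\kappa I.$$

**Proof.** Scale so that $\lambda_1=1$. An optimal $(m-1)$-point set has a cell of probability at least $1/m$. Conditionally on this cell, $z_1^TG$ has density at most $m/\sqrt{2\pi}$. Its mean absolute deviation from the median is therefore at least $\sqrt{2\pi}/(4m)$. Splitting the cell at the median and using the two conditional means gives
$$D_{m-1}-D_m\ge\gamma:=\pi/(8m^3).$$
So deleting any one of $\xi_1,\dots,\xi_m$ costs at least $\gamma$. We use this twice.

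Reassigning cell $l$ to $\xi_j$ shows that $p_l|\xi_l-\xi_j|^2\ge\gamma$. Hölder's inequality gives $|\xi_j|^2\le\sqrt{3/p_j}$. Taking $l$ with the smallest probability, we get $4\sqrt{3p_l}\ge\gamma$. Hence $p_j\ge c$ and $|\xi_j|\le C$ for all $j$.

If $|\xi_l|\ge|\xi_j|$, deleting $\xi_l$ costs at most $2E\langle G,\xi_l-\xi_j\rangle_+$. Hence $\langle G,\xi_l-\xi_j\rangle$ has standard deviation at least $\gamma$ for all $j\ne l$.

Now let $z$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda$, and put $t_j=\langle\xi_j,z\rangle$. Write $G=G_0+\sqrt\lambda\,gz$, where $g$ is standard normal and independent of $G_0$. If $\lambda$ is small enough in terms of $m$, each $\langle G_0,\xi_j-\xi_l\rangle$ with $j\ne l$ has standard deviation at least $\gamma/2$, and so has density at most $1/\gamma$.

Let $J'$ be the nearest index when $g$ is replaced by an independent copy $g'$. Given $g,g'$, the event $\{J=j,J'=l\}$ confines $\langle G_0,\xi_j-\xi_l\rangle$ to an interval of length $\sqrt\lambda\,|t_j-t_l||g-g'|$. The conditional mean property now gives
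$$\sum p_jt_j^2=\sqrt\lambda\,E(t_Jg)=\frac{\sqrt\lambda}{2}E(t_J-t_{J'})(g-g')\le\frac\lambda\gamma\sum_{j,l}(t_j-t_l)^2\le\frac{2m\lambda}\gamma\sum t_j^2.$$
For $\lambda<c$ this forces every $t_j$ to vanish. Thus $\mathcal E$ is orthogonal to all such eigenvectors, which proves the bounds on $\Sigma$ and $\zeta_j$.

Finally, for a unit vector $v\in\mathcal E$, the variable $\langle v,\zeta_J\rangle$ takes at most $m$ values. Therefore $P(|\langle v,Z-\zeta_J\rangle|\le1/(2m))<1/2$, and $K\succeq I/(8m^2)$. ∎

Next we need a normal approximation whose error is the sum of fourth powers itself, rather than its square root. Below, $r_i$ are independent fair signs and $g_i$ are independent standard normal variables.

**PROPOSITION 2.** *Let $f$ be the maximum of $m$ affine functions on $\mathbb R^d$, $d\le m$, with slopes of norm at most one. For $v_i\in\mathbb R^d$ put $S=\sum r_iv_i$, $S'=\sum g_iv_i$ and $\eta=\sum|v_i|^4$. Then $Ef(S')-Ef(S)\le C\eta^{1/4}$. If $\sum v_iv_i^T=I$, then $Ef(S')-Ef(S)\le C\eta$.*

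**Proof.** We use Lindeberg's replacement method. Let $U$ be an independent symmetric vector with a Schwartz density, and let $\rho>0$. Denote by $\varphi_i$ the density of
$$W_i=\sum_{l<i}g_lv_l+\sum_{l>i}r_lv_l+\rho U.$$
To bound a fourth derivative of $v\mapsto Ef(v+W_i)$, put one derivative on $f$ and three on $\varphi_i$. The first three moments of $r_i$ and $g_i$ agree. Jensen's inequality and Taylor's formula therefore give
$$Ef(S')\le Ef(S'+\rho U)\le Ef(S+\rho U)+C\eta\max_{i,\,|\alpha|=3}\|\partial^\alpha\varphi_i\|_{L^1}. \tag{13}$$
For standard normal $U$, the right side is at most $Ef(S)+C\rho+C\eta\rho^{-3}$. Taking $\rho=\eta^{1/4}$ proves the first assertion. It also proves the second when $\eta\ge1/16$.

Suppose now that $\sum v_iv_i^T=I$ and $\eta<1/16$, so that $|v_i|^2\le1/4$. Take $\rho=\sqrt\eta$, and choose $U$ with characteristic function supported in the unit ball. Its density can be the normalized square of the Fourier transform of a smooth even bump function.

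The characteristic function of $W_i$ vanishes for $|t|>1/\rho$. Since $\cos^2u\le\exp(-u^2+u^4/3)$, for $|t|\le1/\rho$ its modulus is at most
$$\exp\big(-\tfrac38|t|^2+\tfrac16\eta|t|^4\big)\le\exp(-|t|^2/5).$$
By Fourier inversion, $\varphi_i$ and its derivatives up to order four are bounded by $C$. Also $E|W_i|^{8d}\le C$. Hence the unit cube centered at $q\in\mathbb Z^d$ has $\varphi_i$-mass at most $C(1+|q|)^{-8d}$.

On each such cube apply the interpolation inequality
$$\|\varphi\|_{W^{3,1}}\le C\|\varphi\|_{L^1}^{1/4}\|\varphi\|_{W^{4,1}}^{3/4}$$
(cf. [9, Theorem 5.2]). Summing over $q$ shows that the maximum in (13) is at most $C$.

It remains to remove $U$. Let $f_j$ be the first affine piece that is maximal at $S$. Given $S$, the mean of $f_j(S+\rho U)$ is $f(S)$. The difference $(f-f_j)(S+\rho U)$ is at most $2\rho|U|$. It vanishes unless $S$ is within $\rho|U|$ of one of the at most $m^2$ hyperplanes where two pieces with different slopes agree.

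For a hyperplane with unit normal $z$, the Berry–Esseen theorem bounds the probability that $S$ is within distance $t$ of it by $t+C\sum|\langle v_i,z\rangle|^3\le t+C\sqrt\eta$. Thus
$$Ef(S+\rho U)-Ef(S)\le C(\rho^2+\rho\sqrt\eta)\le C\eta.\qquad∎$$

Until the end of the proof of Proposition 4, the errors are independent and symmetric, and we scale so that $\sigma=\lambda_1=1$. Then
$$\sum a_ia_i^T=\Sigma,\qquad\sum|a_i|^2\le d,\qquad|a_i|^2\le X_i^T\Lambda^2X_i\le h.$$

We first analyze (11) with the true errors in place of the residuals. Put $x_i=a_i\varepsilon_i$, so that $\Pi\delta=\sum x_i$. The quantities (10), written without an argument, are evaluated at this $x$. Define also
$$y_i=(1-w_i)x_i,\qquad A=\sum x_ix_i^T,\qquad Q=\frac{\sum|x_i|^4}{V},\qquad\theta=\operatorname{tr}(A-B).$$
Thus $\theta$ is the variance removed by the weights. Since $\theta\ge\sum w_i|x_i|^2$, and $y_i=0$ when $w_i=1$, we have
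$$Q\le\theta\le V,\qquad\sum|y_i|^4\le V\theta/\tau. \tag{14}$$

Write $\varepsilon_i=r_i|\varepsilon_i|$, and let $E_r$ denote expectation over the signs only. The quantities $V,w_i,A,B,Q,\theta$ do not depend on the signs. Finally, put
$$\ell=\min_j\Big|\sum y_i-B^{1/2}\zeta_j\Big|^2,\qquad\Omega=\{\|A-\Sigma\|\le\kappa/4,\ \theta\le\kappa/4\}.$$
On $\Omega$ we have $B\succeq(\kappa/2)I$ and $V\le C$.

**PROPOSITION 3.** *For all $\tau\ge1$, with $C$ independent of $\tau$,*
$$E(V1_{\Omega^c})\le CE\theta. \tag{15}$$
*For a suitable $\tau=\tau(m)$,*
$$E\ell\le\operatorname{tr}(\Sigma K)-cE\theta. \tag{16}$$
*One may take $\tau(2)=1$.*

**Proof.** Put $\phi(t)=\min(t,t^2)$ and $N=\|A-\Sigma\|$. By independence and Jensen's inequality,
$$EQ\ge\sum E\frac{|x_i|^4}{|x_i|^2+d}\ge\frac1{d+1}\sum E\phi(|x_i|^2).$$
Write $A-\Sigma=A_1+A_2$, where $A_1$ and $A_2$ are the centered sums of $x_ix_i^T1_{\{|x_i|\le1\}}$ and $x_ix_i^T1_{\{|x_i|>1\}}$ respectively. Since $\phi(t+t')\le4t^2+2t'$ for $t,t'\ge0$,
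$$E\phi(N)\le4E\|A_1\|^2+2E\|A_2\|\le4\sum E\phi(|x_i|^2)\le CE\theta.$$
On $\Omega^c$ we have $\phi(N)+\theta\ge c$, and always $V\le d+\sqrt d\,N$. Hence $V1_{\Omega^c}\le C(\phi(N)+\theta)$, which proves (15).

Now fix the magnitudes $|\varepsilon_i|$ and let
$$f(v)=|v|^2-\min_j|v-B^{1/2}\zeta_j|^2.$$
This is a maximum of $m$ affine functions with slopes of norm at most $C\sqrt V$. We have $E_r\ell=\operatorname{tr}B-E_rf(\sum y_i)$. Choosing the index $J$ in the minimum shows that the mean of $f(B^{1/2}Z)$ over $Z$ is at least $\operatorname{tr}B-\operatorname{tr}(BK)$.

On $\Omega$, apply the second part of Proposition 2 after the change of variables $v\mapsto B^{-1/2}v$. On $\Omega^c$, apply the first part. By (14),
$$E_r\ell\le\operatorname{tr}(BK)+C\theta/\tau+C\tau^{-1/4}V1_{\Omega^c}.$$
Since $A-B\succeq0$, Proposition 1 gives $\operatorname{tr}(BK)\le\operatorname{tr}(AK)-\kappa\theta$. Taking expectations and using (15), we obtain
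$$E\ell\le\operatorname{tr}(\Sigma K)-(\kappa-C\tau^{-1/4})E\theta.$$
This proves (16) for large $\tau$.

For $m=2$ we have $d=1$, $\zeta_j=\pm\sqrt{2/\pi}$ and $K=1-2/\pi$. Haagerup [10] proved that $E|\sum r_iv_i|\ge\sum v_i^2F(v_i^{-2})$ for nonzero reals with $\sum v_i^2=1$, where $F$ is the function in (4). The integral formula for the digamma function gives
$$F(s)=\sqrt{\frac2\pi}\exp\Big(-\int_0^\infty\exp(-st/2)\frac{\tanh(t/4)}{2t}\,dt\Big)\ge\sqrt{\frac2\pi}\Big(1-\frac1{4s}\Big).$$
If $B=0$, then $\ell=0$. Otherwise,
$$E_r\ell=\Big(1+\frac2\pi\Big)B-2\sqrt{\frac{2B}\pi}\,E_r\Big|\sum y_i\Big|\le\Big(1-\frac2\pi\Big)B+\frac{\sum y_i^4}{\pi B}.$$
The factor $(1-w_i)^2$ decreases as $x_i^2$ increases. Hence $\sum y_i^4/B\le\sum y_i^2x_i^2/\sum y_i^2\le Q\le\theta$. Since $B=V-\theta$, in both cases
$$E_r\ell\le(1-2/\pi)V-(1-3/\pi)\theta.$$
As $\pi>3$, this gives (16) already for $\tau=1$. ∎

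The negative term in (16) absorbs the cost of returning to the residuals. This gives the main result.

**PROPOSITION 4.** *Let $m\ge2$ and $\tau=\tau(m)$. For every design, every $\beta$ and $\sigma$, and all independent symmetric errors satisfying (1), the quasi-estimator (11) has*
$$\tilde L^2\le\sigma^2(D_m+C_mh\lambda_1),$$
*where $C_m$ depends only on $m$. In particular, the pair (12) satisfies (8).*

**Proof.** The function $T$ is odd and $B$ is even, so the risk is the same for both values of $s$. Take $s=1$. A hat will denote evaluation at $\hat x$. Then
$$\tilde L^2=\operatorname{tr}\Lambda-\operatorname{tr}\Sigma+E\ell',\qquad\ell'=\min_j\Big|\sum x_i-\hat T-\hat B^{1/2}\zeta_j\Big|^2.$$
By (9), it suffices to show that $E\ell'\le\operatorname{tr}(\Sigma K)+Ch$. Put $u=x-\hat x$, so that $u_i=a_i(H\varepsilon)_i$, and put
$$\Delta=|\hat T-T|+\max_j|(\hat B^{1/2}-B^{1/2})\zeta_j|.$$
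Then $\sqrt{\ell'}\le\sqrt\ell+\Delta$.

*Deterministic bounds for $\Delta$.* Let $\psi_i=w_ix_i$. Differentiate along the segment from $x$ to $\hat x$, evaluating all quantities in the next two displays at the current point. Almost everywhere,
$$\sum|\dot\psi_i|\le\sum\Big(\frac{3\tau|x_i|^2|u_i|}{V}+\frac{2\tau|x_i|^3\|u\|}{V^{3/2}}\Big)\le5\tau\|u\|\sqrt{Q/V}\le5\tau\|u\|.$$
Since $A-B=\sum(x_i\psi_i^T+\psi_ix_i^T-\psi_i\psi_i^T)$, we also have
$$\|\dot A-\dot B\|\le2\sum|u_i||\psi_i|+2\sqrt V\sum|\dot\psi_i|\le12\tau\|u\|\sqrt Q.$$

The first display shows that $T$ and $y=x-\psi$ are Lipschitz functions of $x$. The Araki–Yamagami inequality [11] states that $y\mapsto(y^Ty)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. As $B=y^Ty$, it follows that
$$\Delta\le C\|u\|. \tag{17}$$

With $\|x\|_4=(\sum|x_i|^4)^{1/4}\le\|x\|$, the function $\sqrt Q=\|x\|_4^2/\|x\|$ is $3$-Lipschitz. Integrating the two derivative bounds gives
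$$\sqrt V|\hat T-T|+\|(\hat A-\hat B)-(A-B)\|\le C\|u\|(\sqrt Q+\|u\|). \tag{18}$$
For the first term, when $\|u\|\le\sqrt V/2$ we use that the segment stays at distance at least $\sqrt V/2$ from zero. Otherwise we use (17).

Next, $\hat A-A=-2M+\sum u_iu_i^T$, where
$$M=\sum_{i,l}H_{il}\varepsilon_i\varepsilon_l\,a_ia_i^T.$$
The matrix $D=\hat B^{1/2}-B^{1/2}$ satisfies $\hat B^{1/2}D+DB^{1/2}=\hat B-B$. Taking the inner product with $D$ gives $\|D\|\le C\|\hat B-B\|$ on $\Omega$. Combining this with (18) on $\Omega$, and using (17) on $\Omega^c$, we obtain
$$\sqrt V\Delta\le C\Big(\|u\|\sqrt Q+\|u\|^2+\|M\|+\|u\|\sqrt V\,1_{\Omega^c}\Big). \tag{19}$$

*Expectations.* Let $\mu^2=E_r\|u\|^2$. Then $E\mu^2=\sum|a_i|^2H_{ii}\le dh$. Since $u$ is linear in the signs, $E_r\|u\|^4\le3\mu^4$.

The terms of $M$ with $i=l$ have total norm at most $hV$. For the remaining part $M_0$, independence and the identity $\sum_lH_{il}^2=H_{ii}$ give
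$$E\|M_0\|^2=\sum_{i<l}H_{il}^2\|a_ia_i^T+a_la_l^T\|^2\le2\sum|a_i|^4H_{ii}\le2dh^2.$$
Only second moments of the errors enter here. It follows that $E\big[(E_r\|M\|^2)^{1/2}\big]\le Ch$.

We have $E_r\ell\le CV$. The Cauchy–Schwarz inequality over the signs, together with (17) and (19), gives
$$E_r\ell'-E_r\ell\le C\Big(\mu\sqrt Q+\mu^2+(E_r\|M\|^2)^{1/2}+\mu\sqrt V\,1_{\Omega^c}\Big).$$
Average over the magnitudes and use (14), (15) and (16):
$$E\ell'\le\operatorname{tr}(\Sigma K)-cE\theta+C\sqrt{hE\theta}+Ch\le\operatorname{tr}(\Sigma K)+C_mh.\qquad∎$$

The unbiasedness and consistency established in [1] for the pair (4) also hold here.

**PROPOSITION 5.** *Under the assumptions of Proposition 4, with ties resolved in favor of the smaller index, $E\tilde b=\beta$. If OLS is mean-square consistent along a sequence of designs, so is $\tilde b$.*

**Proof.** The map $(\varepsilon,s)\mapsto(-\varepsilon,-s)$ preserves the joint law and changes the sign of every $b_j-\beta$. It leaves the chosen index unchanged, so $\tilde b-\beta$ is symmetric. Consistency follows from $\tilde L^2\le(1+C_m)L^2$. ∎

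## 3 Limits of the choice among alternatives

We now examine the remainder and the assumptions in Proposition 4. We begin with a version of the classical flat-prior argument for location problems (cf. [12]).

**PROPOSITION 6.** *Fix a law of $\varepsilon/\sigma$ in $\mathcal P$, and give $\sigma$ any prior distribution. Then $R_m(\mathcal P)\ge Eq(e)$, where*
$$q(e)=\inf_{\xi_1,\dots,\xi_m}E\big(\sigma^{-2}\min_j|\delta-\xi_j|^2\mid e\big).$$

**Proof.** Define $q_M$ in the same way, with the additional factor $1_{\{|\delta|\le M\}}$. Let $\beta$ be independent and uniform on a centered ball of radius $t>M$. Given its randomization, any rule is a function of $(b,e)$. In its Bayes risk, substitute $b=\beta+\delta$ and keep only the region $|b|\le t-M$, $|\delta|\le M$. This gives the lower bound $(1-M/t)^kEq_M(e)$. Let $t\to\infty$.

The functions minimized in $q_M$ increase with $M$. By Fatou's lemma, they are lower semicontinuous on the compact space $(\mathbb R^k\cup\{\infty\})^m$. Hence $q_M\uparrow q$, and monotone convergence completes the proof. ∎

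### 3.1 *Case study: normal errors and the order of the remainder*

In [1], the pair (4) is shown to be best among pairs that displace $b$ by plus or minus $|e|$ times a fixed vector. It is in fact minimax among all pairs.

**PROPOSITION 7.** *For every design,*
$$R_m(\mathcal N)\ge D_m,\qquad R_2(\mathcal N)=\operatorname{tr}\Lambda-F(\nu)^2\lambda_1.$$
*For direct measurements, $X=(1,\dots,1)^T$, every $m\ge2$ and all $n\ge n_0(m)$,*
$$R_m(\mathcal S)\ge R_m(\mathcal N)\ge D_m+ch\lambda_1.$$

**Proof.** Take $\sigma^{-2}\sim\chi^2_\alpha$ in Proposition 6, and put $s=\nu+\alpha$. Given $e$, the variable $\sigma^{-2}(1+|e|^2)$ has law $\chi_s^2$. The vector $G=\delta/\sigma$ is independent of $(\sigma,e)$. Thus, with $\chi^2\sim\chi^2_s$ independent of $G$,
$$R_m(\mathcal N)\ge\inf_\xi E\min_j|G-\chi\xi_j|^2\ge D_m. \tag{20}$$

Let $m=2$. Change the measure by the density $\chi^2/s$. The infimum in (20) becomes $s$ times the two-point quantization error of $W=G/\chi$, where now $\chi^2\sim\chi_{s+2}^2$.

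The two cells are separated by a hyperplane $v^TW=t$, and we may assume $v^T\Lambda v=1$. The variable $v^TW$ has density $\varphi(t)\propto(1+t^2)^{-(s+3)/2}$, and $E(W\mid v^TW)=\Lambda v\,(v^TW)$. Put
$$p=P(v^TW\le t),\qquad I=\int_t^\infty u\varphi(u)\,du=\frac{(1+t^2)\varphi(t)}{s+1}.$$
The split reduces the error $E|W|^2$ by at most $|\Lambda v|^2I^2/(p(1-p))$, and $|\Lambda v|^2\le\lambda_1$.

As a function of $p$, we have $I'=-t$ and $I''=-1/\varphi(t)$. So $(I^2)''=2(st^2-1)/(s+1)$ increases on $(1/2,1)$. Let $g(p)=I(p)^2-4I(1/2)^2p(1-p)$. Then $g(1/2)=g'(1/2)=g(1)=0$, and $g''$ is increasing. By Taylor's formula, $g(p)/(p-1/2)^2$ increases on $(1/2,1)$, so $g\le0$ there. By symmetry, $g\le0$ on $(0,1)$.

Thus $t=0$ is optimal. The resulting bound in (20) is $\operatorname{tr}\Lambda-4sI(1/2)^2\lambda_1=\operatorname{tr}\Lambda-F(s)^2\lambda_1$. Let $\alpha\to0$. Formula (5) gives the matching upper bound.

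For direct measurements, $h=1/n$. Take $\alpha=1$, rescale so that $G$ is standard normal, and put $\rho=\chi/\sqrt n$. Write $\Phi(\xi)=E\min_j(G-\xi_j)^2$. We must show that $E\Phi(\rho\xi)\ge D_m+c/n$ for all $\xi$.

We may assume $E\Phi(\rho\xi)\le D_m+1/n$. For large $n$ there is then $\rho_0\in[1/2,2]$ with $\Phi(\rho_0\xi)\le D_m+2/n$. Consequently the points $\xi_1<\dots<\xi_m$ are bounded and separated, uniformly for large $n$. Otherwise, passing to a limit would give $D_{m-1}\le D_m$, contrary to the proof of Proposition 1.

After a reflection, assume that $t=(\xi_{m-1}+\xi_m)/2\ge0$. Let $\mu(u)=E(G\mid G>u)$. Moving the last point to the mean of its cell shows that, for each fixed $\rho$,
$$\Phi(\rho\xi)-D_m\ge P(G>\rho t)\big(\rho\xi_m-\mu(\rho t)\big)^2.$$
Since $\mu'(u)=1-\operatorname{Var}(G\mid G>u)\le1$, the expression in parentheses has derivative at least $\xi_m-t\ge c$ in $\rho$. The density of $\rho$ is at most $C\sqrt n$, and $P(\rho\le2)\ge3/4$. Hence the right side is at least $c/n$ with probability at least $1/2$. ∎

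### 3.2 *Case study: independent errors without symmetry*

Although $D_m\to0$ as $m\to\infty$, skewed errors impose a positive lower limit on the risk. The lower bound below uses two-point laws with a rare large value, a familiar device in mean estimation (cf. [13]). The matching upper bound adapts Hamming's sphere-packing argument from coding theory.

Throughout this subsection, $v=\sqrt{\lambda_1}Xz_1$. This is a unit vector in the column space $\mathcal L$ of $X$. For every $w\in\mathcal L$,
$$w_i^2=(Hw)_i^2\le h|w|^2. \tag{21}$$

**PROPOSITION 8.** *For every design and every $m$, $R_m(\mathcal I)\ge\exp(-1)\lambda_1$. If $r$ is an integer with $2\le r<1/(2h)$, then*
$$\lim_{m\to\infty}R_m(\mathcal I)\le(1-1/r)^{r-1}\lambda_1.$$
*Thus the limit is $(\exp(-1)+O(h))\lambda_1$ as $h\to0$, uniformly in the design.*

**Proof.** If $v_i\ne0$, let $\varepsilon_i/\sigma$ equal $v_i$ with probability $1/(1+v_i^2)$, and $-1/v_i$ otherwise. This law has mean zero and variance one. If $v_i=0$, take a standardized law with mass close to one at zero. Since $\prod(1+v_i^2)<\exp(1)$, we can arrange that $P(\varepsilon=\sigma v)\ge\exp(-1)$.

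For $\beta=-\sigma\sqrt{\lambda_1}z_1$, this event gives $Y=0$. The alternatives produced at $Y=0$ do not depend on $\sigma$, so their loss divided by $\sigma^2$ tends to $\lambda_1$ as $\sigma\to\infty$. Fatou's lemma proves the lower bound.

For the upper bound, let $\mathcal C_t=\{\varepsilon:|\varepsilon|\ge t|e|\}$. Use the alternatives $b-|e|\xi_j$, where the $\xi_j$ include zero and form a finite $\eta$-net of the ball of radius $t\sqrt{\lambda_1}$. This rule is equivariant, so we may take $\sigma=1$. Since $|\delta|^2\le\lambda_1|\varepsilon|^2$, its risk is at most $\eta^2\nu+\lambda_1E(|\varepsilon|^21_{\mathcal C_t})$. Hence
$$\lim_mR_m(\mathcal I)\le\lambda_1\lim_{t\to\infty}\sup_{\mathcal I}E(|\varepsilon|^21_{\mathcal C_t}). \tag{22}$$

Let $\varepsilon^{(i)}$ be $\varepsilon$ with its $i$th coordinate set to zero. As $h<1/4$,
$$|e|\ge\sqrt{1-h}\,|\varepsilon_i|-|\varepsilon^{(i)}|\ge\tfrac34|\varepsilon|-2|\varepsilon^{(i)}|.$$
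So on $\mathcal C_t$ with $t\ge4$ we have $|\varepsilon^{(i)}|\ge|\varepsilon|/4$ for every $i$. By independence,
$$E\big(|\varepsilon|^21_{\mathcal C_t}1_{\{|\varepsilon|>M\}}\big)\le\sum_iP(|\varepsilon^{(i)}|>M/4)\le16n^2/M^2.$$

Take laws approaching the limit in (22), and pass to a weakly convergent subsequence. The limiting law has independent coordinates with mean zero and variance at most one. The sets $\mathcal C_t$ are closed and decrease to $\mathcal L$. By the uniform tail bound and the portmanteau theorem, the right side of (22) is at most $\lambda_1E(|\varepsilon|^21_{\mathcal L})$ under the limiting law. We now bound this expectation.

By (21), distinct points of $\mathcal L$ differ in at least $1/h>2r$ coordinates. The Hamming balls of radius $r$ around them are therefore disjoint. Also, on $\mathcal L$ each coordinate is determined by the others. By Fubini's theorem, the law restricted to $\mathcal L$ is concentrated on countably many atoms.

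Let $w\in\mathcal L$ be an atom, and put $p_i=P(\varepsilon_i=w_i)$. Cantelli's inequality gives $(1-p_i)/p_i\ge w_i^2$. The probability of the Hamming ball around $w$, divided by $P(\varepsilon=w)$, is thus at least
$$\sum_{j=0}^r\ \sum_{i_1<\dots<i_j}w_{i_1}^2\cdots w_{i_j}^2\ \ge\ \sum_{j=0}^r\frac{|w|^{2j}}{j!}\prod_{l=0}^{j-1}(1-lh)\ \ge\ \Big(1+\frac{|w|^2}r\Big)^r.$$
Here we used (21) and $h\le1/r$. Summing over the disjoint balls gives
$$E\big((1+|\varepsilon|^2/r)^r1_{\mathcal L}\big)\le1.$$
Finally, $u\le(1-1/r)^{r-1}(1+u/r)^r$ for all $u\ge0$. ∎

*Remark.* Since $\exp(-1)>1-2/\pi$, symmetry cannot be dropped from (7) even for two alternatives and direct measurements. In that case the errors used in the lower bound are identically distributed.

A fixed part of the gain from two alternatives does survive without symmetry.

**PROPOSITION 9.** *There are absolute constants $c,h_0>0$ such that $R_2(\mathcal I)\le\operatorname{tr}\Lambda-c\lambda_1$ whenever $h\le h_0$.*

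**Proof.** Let $\sigma=1$ and $h\le1/4$. Put $x_i=v_i\varepsilon_i$, $S=\sum x_i$ and $V=\sum x_i^2$, so that $z_1^T\delta=\sqrt{\lambda_1}S$. We claim that $E(|S|\sqrt V)\ge c_0$ for an absolute constant $c_0>0$.

Let $S_i$ and $V_i$ be these sums without the $i$th term. Then
$$E(|S|\sqrt V)=\sum E\big(x_i^2f_i(x_i)\big),\qquad f_i(t)=E\frac{|t+S_i|}{\sqrt{t^2+V_i}}\quad(t\ne0).$$
With probability at least $1/2$, both $|S_i|\le2$ and $V_i\le4$. Hence $f_i(t)\ge1/5$ for $|t|\ge4$. This proves the claim if $\sum E(x_l^21_{\{|x_l|\ge4\}})\ge1/2$.

Otherwise, $\sum_{l\ne i}E(x_l^21_{\{|x_l|<4\}})\ge1/4$ for every $i$. Let $x_l'$ be an independent copy of $x_l$, and restrict to the event $|x_l|,|x_l'|<4$. Since $|E(x_l1_{\{|x_l|<4\}})|\le v_l^2/4$,
$$1-E\cos\frac{x_l-x_l'}4\ge c\Big(\tfrac12E(x_l^21_{\{|x_l|<4\}})-\frac{v_l^4}{16}\Big).$$
The left side is one minus the squared modulus of the characteristic function of $x_l$ at $1/4$. The right sides sum over $l\ne i$ to at least $c(1/8-1/64)$. So the characteristic function of $S_i$ at $1/4$ has modulus bounded away from one.

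It follows that $P(|t+S_i|\ge c_1)\ge c_1$ for all $t$, with an absolute $c_1>0$. Since $P(V_i>2/c_1)\le c_1/2$, the function $f_i$ is also bounded below for $0<|t|<4$. This proves the claim.

Now put $\hat V=\sum v_i^2e_i^2$. Then $E\hat V\le1$ and $E(\sqrt{\hat V}-\sqrt V)^2\le\sum v_i^2H_{ii}\le h$. The pair $b\pm c_0\sqrt{\lambda_1\hat V}\,z_1$ therefore has risk at most $\operatorname{tr}\Lambda-(c_0^2-2c_0\sqrt h)\lambda_1$. ∎

### 3.3 *Case study: errors that are only uncorrelated*

Proposition 1 of [1] assumes only (1), but its coefficient depends on the error law. When that law is unknown, no gain can be guaranteed.

**PROPOSITION 10.** *For every design and every $m$, $R_m(\mathcal U)=\operatorname{tr}\Lambda$. This remains true if $\varepsilon$ and $-\varepsilon$ are required to have the same law.*

**Proof.** OLS gives the upper bound. For the lower bound, let
$$\varepsilon/\sigma=XG+\omega(I-H)g.$$
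Here $G\sim N(0,\Lambda)$, $g\sim N(0,I_n)$ and $\omega$ are independent, and $\omega$ equals $p^{-1/2}$ with probability $p$ and zero otherwise. This law is symmetric and satisfies (1).

Let $\log\sigma$ be uniform on $[0,M]$. The event $e=0$ has probability $1-p$ and is independent of $(\sigma,G)$. For any points $\xi_j$,
$$\min_j|G-\xi_j/\sigma|^2\ge|G|^2-\sum_j\big(2|G|t_j-t_j^2\big)_+,\qquad t_j=|\xi_j|/\sigma.$$
Since $\int_0^\infty(2|G|t-t^2)_+\,dt/t=2|G|^2$, Proposition 6 gives
$$R_m(\mathcal U)\ge(1-p)(1-2m/M)\operatorname{tr}\Lambda.$$
Let $p\to0$ and $M\to\infty$. ∎

## 4 Conclusion

The gain that Gordinsky found for normal errors can be guaranteed for all independent symmetric errors of common finite variance. The same holds for the optimal normal-theory gain with any number of alternatives. The price is a remainder of the order of the largest leverage, and this order cannot be improved in general. The guarantee fails if either symmetry or independence is removed.

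As in [1], these risks presuppose a correct choice at the second stage. We have not evaluated $C_m$, or $\tau(m)$ for $m\ge3$, numerically. The exact value of $R_2(\mathcal I)$ remains open.
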